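# A General-Purpose Safeguard for Polyak Averaging and the Optimal Error Exponents of Single-Pass Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak–Ruppert averaging lets a single pass over the data match the batch estimator at the scale of the central limit theorem. We determine how much of this survives in the tail of the error distribution. We measure an estimator by the exponential rate at which the probability of an error of a given size decays, as a fraction of the batch rate. We prove that a single-pass algorithm that keeps a fraction $1-q$ on linear problems with Gaussian noise cannot guarantee more than $q$ on general contractions. Thus no such algorithm guarantees more than one half, and one that is optimal on linear problems guarantees no positive fraction. This trade-off is exact. For every $q\in[0,1/2]$, we give a safeguard that can be placed around any stochastic approximation algorithm and attains the trade-off, in the sup norm and in every dimension. The guarantee $q$ needs neither smoothness nor contraction. For contractive stochastic approximation the safeguard intervenes only finitely often, so the usual central limit theorem is preserved. We apply the results to $Q$-learning and to off-policy temporal difference learning.

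## 1 Introduction

Stochastic approximation (SA) [17] finds a fixed point $x^*$ of an operator $\bar F(x)=\mathbb E[F(x,w)]$ from a stream of samples. It evaluates each sample once and then discards it:
$$u_{k+1}=(1-\alpha_k)u_k+\alpha_kF(u_k,w_{k+1}),\qquad \alpha_k=\frac{\alpha}{(k+h)^\xi}\le 1,\quad \xi\in(0,1).\tag{1}$$
Stochastic gradient descent, temporal difference (TD) learning and $Q$-learning all have this form. The alternative is the *batch estimator*, which stores $n$ samples and returns a fixed point of $\frac1n\sum_{i\le n}F(\cdot,w_i)$. For smooth problems, the Polyak–Ruppert average
$$\bar u_n=\frac1n\sum_{k<n}u_k\tag{2}$$
has the same Gaussian limit as the batch estimator [16, 18]. At the scale $n^{-1/2}$, nothing is lost by discarding the samples.

Khodadadian and Zubeldia [13] sought control of the entire error distribution of (2), with an algorithm that is not tuned to a confidence level. They gave a general bound, and used a linear Gaussian example to show that its leading term is tight up to a constant. Their work leads to a basic question. *Can one single-pass algorithm reproduce the tail of the batch estimator, on every problem and at every error level? If not, how much of it can be kept?*

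### 1.1 Our Contributions

We answer both questions. Write the probability of an error of at least $r$ as $e^{-n\mathcal E(r)}$, and let $B(r)$ be the corresponding batch exponent (Section 3 gives the definitions). We show that, for $0\le q\le 1/2$, the guarantees
$$\mathcal E(r)\ge(1-q)B(r)\ \text{ on linear Gaussian problems},\qquad \mathcal E(r)\ge qB(r)\ \text{ on all contractions}\tag{3}$$
can be achieved together for all $r$, and that the second fraction cannot be raised while the first is kept.

First, we prove the impossibility part for all single-pass algorithms (Theorem 3). They may use unlimited memory and computation, and they may evaluate each sample several times, as variance-reduced methods do. In particular, exact optimality on linear Gaussian examples forces an arbitrarily poor exponent on some smooth contraction. This applies to Polyak averaging.

Second, we attain (3) with a safeguard that treats the SA algorithm as a black box (Theorem 1). It monitors one observable quantity, occasionally replaces a query, and clips the average between two quantiles of the queries. It is given neither the radius nor the confidence level. Its analysis rests on a finite-time inequality in which $\log(1/\delta)$ has leading coefficient one (Theorem 2).

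Third, we show that in one dimension no query needs to be replaced. Clipping the average to a vanishing neighborhood of the median of the ordinary iterates (1) already gives the optimal worst-case fraction $1/2$ (Theorem 4). Finally, we apply the results to reinforcement learning.

## 2 Related Work

**Concentration of SA and of its average.** Chen, Maguluri and Zubeldia [6] proved maximal concentration bounds for contractive SA, and [1] treats Markovian and heavy-tailed noise. The theorem of [13] transfers such bounds to the average. For nonlinear operators its bound on the squared error contains a term of order $\log^2(1/\delta)/n^{2\xi}$, so it gives no positive exponent at a fixed radius. Bernstein-type inequalities for averages under contraction conditions appear in [8]. Kong and Srikant [14] recover the limiting covariance at fixed $\delta$. Chandak [4] obtains subgaussian bounds under multiplicative noise by tuning the step size to $\delta$.

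**Large deviations.** Our benchmark goes back to Bahadur [2]; see also [12]. Bajovic, Jakovetic and Kar [3] bound the exponent of the last iterate of strongly convex stochastic gradient descent, and find it exactly for quadratics. Hult et al. [9] prove a pathwise large deviation principle for SA. The results in [3, 9] analyze a given recursion. We know of no earlier result that identifies the best fraction of the batch exponent available to single-pass algorithms. A related obstruction to uniformly optimal exponents occurs in fixed-budget bandit identification [7].

**Ideas that we borrow.** Choosing a point at which a kernel sum of past errors vanishes is the method of deterministic calibration and defensive forecasting [11, 20]. It has been used to find equilibria [11] and self-fulfilling predictions [15]. Our correction step is a regularized version of that method. Jurečková [10] showed that trimming a sample mean gives up tail performance under light tails to gain it under heavy tails, which is a classical analogue of (3). What is new here is that calibration gives the queries the batch rate function, that it can be enforced without changing the typical behavior of SA, and that no single-pass algorithm improves on the resulting trade-off.

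## 3 Single-Pass Algorithms and Error Exponents

Throughout, $w,w_1,w_2,\dots$ are i.i.d., $F(\cdot,w):\mathbb R^d\to\mathbb R^d$ is jointly measurable, and $|\cdot|$ is the Euclidean norm. The residual, its mean and the noise are
$$D(x,w)=F(x,w)-x,\qquad \bar D(x)=\bar F(x)-x,\qquad \zeta(x,w)=F(x,w)-\bar F(x).$$

**Single-pass algorithms.** Such an algorithm processes $w_1,\dots,w_n$ in order. While it holds $w_i$, it may evaluate $F(\cdot,w_i)$ at adaptively chosen points. It sees only these values, and it cannot return to an earlier sample. It makes at most $C_0n$ evaluations in total, for some constant $C_0$, and outputs $\hat x_n$. It may be randomized and may depend on $n$. Its *error exponent* is
$$\mathcal E(r)=\liminf_{n\to\infty}-\frac1n\log\mathbb P\big(\|\hat x_n-x^*\|_\infty\ge r\big).$$

**The batch benchmark.** Define
$$\ell(x,\lambda)=-\log\mathbb E\,e^{-\langle\lambda,D(x,w)\rangle},\qquad I(x)=\sup_{\lambda\in\mathbb R^d}\ell(x,\lambda).$$
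Thus $I(x)$ is Cramér's rate for the event that the empirical residual at $x$ is near zero. Let $\check I$ be the largest lower semicontinuous convex minorant of $I$, and set
$$B(r)=\inf_{\|x-x^*\|_\infty\ge r}I(x),\qquad \check B(r)=\inf_{\|x-x^*\|_\infty\ge r}\check I(x).$$
By duality, $I(x)$ is also the least relative entropy of a sampling law under which $x$ is a fixed point. So $B$ is the form that Bahadur's limit for consistent estimators takes here. We do not use this interpretation in the proofs. The following standard fact shows that the batch estimator achieves the rate $I$.

**Proposition 1.** *Suppose that the maps $F(\cdot,w)$ have a common Lipschitz constant. For every compact set $G$ and every $a<\inf_GI$, the probability that $\frac1n\sum_{i\le n}F(\cdot,w_i)$ has a fixed point in $G$ is $O(e^{-na})$.*

See Appendix A.1 for the proof.

## 4 Main Result

We fix a norm $\|\cdot\|_c$, known to the algorithm, and write $V(x)=\|x\|_c^2$.

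**Assumption 1.** The function $V$ is differentiable, and $V(x)-|x|^2$ is convex.

**Assumption 2.**

(i) The map $x\mapsto F(x,w)$ is continuous in mean square.

(ii) There are $\gamma_c\in[0,1)$ and $b\ge0$ such that $\|\bar F(x)\|_c\le\gamma_c\|x\|_c+b$ for all $x$.

(iii) The operator $\bar F$ has a unique fixed point $x^*$.

**Remark.** The Euclidean norm satisfies Assumption 1. Up to scale, any norm is approximated arbitrarily well by one that does: take the Moreau envelope of its square [5], add a small multiple of $|x|^2$, and rescale. Condition (ii) survives a fine enough approximation. It therefore covers contractions in every norm. It also covers every bounded operator, including those for which (1) does not converge.

**Assumption 3.** There is $\sigma>0$ such that $\mathbb E\,e^{\langle\lambda,\zeta(x,w)\rangle}\le e^{\sigma^2|\lambda|^2/2}$ for all $x,\lambda\in\mathbb R^d$.

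We now define the safeguard. A *base algorithm* is any rule that proposes a point $u_0$ and, after receiving a fresh evaluation of $F$ at $u_i$, proposes $u_{i+1}$. Recursion (1) is the main example.

Let $K(x,x')=e^{-|x-x'|^2/2}$. Let $\mathcal H$ be the Hilbert space of vector fields whose coordinates lie in the reproducing kernel space of $K$. For $\lambda\in\mathcal H$ and $z\in\mathbb R^d$,
$$\langle\lambda,K(\cdot,x)z\rangle_{\mathcal H}=\langle\lambda(x),z\rangle,\qquad \|K(\cdot,x)z\|_{\mathcal H}=|z|,\qquad |\lambda(x)|\le\|\lambda\|_{\mathcal H}.$$
Let $x_0,x_1,\dots$ be the points actually queried. Put $D_{k+1}=D(x_k,w_{k+1})$ and $\eta_k=2+k/\log^2(k+8)$, which is increasing in $k$. The safeguard keeps track of
$$S_k=\sum_{i<k}K(\cdot,x_i)D_{i+1},\qquad \Delta_k(x)=\frac{S_k(x)}{\eta_k}-\frac12\nabla V(x),$$
$$\Phi_k=\frac{\|S_k\|_{\mathcal H}^2}{\eta_k}+\sum_{i<k}\big[V(x_i)-V(x_i+D_{i+1})\big].$$

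**Safeguarded averaging with parameter $q\in[0,1/2]$.** At time $k$, let $u$ be the pending proposal of the base algorithm.

1. *Acceptance.* If $\Phi_k+2|\Delta_k(u)|^2\le k+1$, query $x_k=u$ and pass the answer to the base algorithm.
2. *Correction.* Otherwise, leave the base algorithm paused and query a point $x_k$ with $|\Delta_k(x_k)|\le1/2$. Lemma 4 shows that one exists.
3. *Output.* After $n$ samples, let $y_n=\frac1n\sum_{k<n}x_k$. Let $m^-_{n,j}$ and $m^+_{n,j}$ be the $\lceil qn\rceil$-th smallest and largest $j$-th coordinates of $x_0,\dots,x_{n-1}$. Then $\hat x_{n,j}$ is the projection of $y_{n,j}$ onto
$$\Big[m^-_{n,j}-\tfrac1{\log(n+2)},\ m^+_{n,j}+\tfrac1{\log(n+2)}\Big].$$
For $q=0$, set $\hat x_n=y_n$.

This is a single-pass algorithm with one evaluation per sample. We use the convention $0\cdot\infty=0$.

**Theorem 1.** *Under Assumptions 1–3, the following hold for every base algorithm and every $q\in[0,1/2]$.*

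*(a) For every $r>0$,*
$$\mathcal E(r)\ge\max\Big\{qB(r),\ \min\big\{\check B(r),\,(1-q)B(r)\big\}\Big\}.$$

*(b) Suppose that $\bar D$ is differentiable at $x^*$, with invertible Jacobian $-A$. Let $\Sigma$ be the covariance of $\zeta(x^*,w)$, and suppose that $v=\max_j(A^{-1}\Sigma A^{-\top})_{jj}$ is positive. Then*
$$\liminf_{r\to0}\frac{\mathcal E(r)}{r^2/(2v)}\ge1-q.$$

*(c) Suppose that $|\bar D(x)|=O(|x-x^*|)$ near $x^*$. Suppose also that the base algorithm, when run alone, satisfies $|u_i-x^*|=O(i^{-a})$ almost surely for some $a\in(0,1)$. Then almost surely there are finitely many corrections, and $\hat x_n=\bar u_n+O(1/n)$.*

See Appendix A.2 for the proof.

Part (a) says that the exponent of the clipped average is at least $\check B$ clipped to $[qB,(1-q)B]$. In part (b), $r^2/(2v)$ is the exponent predicted by the optimal asymptotic covariance. Part (c) shows that any central limit theorem for $\sqrt n(\bar u_n-x^*)$ carries over to $\hat x_n$.

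### 4.1 Tail of the Distribution of the Queries

Polyak averaging works because the observed residuals nearly sum to zero. The safeguard makes them nearly cancel *near every location separately*. A long stay near $x$ then requires the samples to imitate a fixed point at $x$, which has probability about $e^{-I(x)}$ per sample. The next theorem makes this precise.

**Theorem 2.** *Under Assumptions 1, 2(i)–(ii) and 3, there is a constant $C$, depending only on $d,\sigma,b,\gamma_c$ and the norm, with the following property. For every $\lambda\in\mathcal H$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n\ge1$,*
$$\frac{\|S_n\|_{\mathcal H}^2}{\eta_n}+\sum_{k<n}|x_k|^2\le C\Big(n+\log\frac2\delta\Big),\tag{4}$$
$$\sum_{k<n}\ell\big(x_k,\lambda(x_k)\big)\le\log\frac2\delta+\|\lambda\|_{\mathcal H}\sqrt{C\eta_n\Big(n+\log\frac2\delta\Big)}.\tag{5}$$
*Consequently, for every continuous $g\le I$ with $|g(x)|=O(1+|x|)$ and every $t>0$,*
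$$\limsup_{n\to\infty}\frac1n\log\mathbb P\Big(\frac1n\sum_{k<n}g(x_k)\ge t\Big)\le-t.\tag{6}$$

See Appendix A.3 for the proof.

Parts (a) and (b) of Theorem 1 use the queries only through (6). The proof of Theorem 2 also works with $\eta_k\equiv2$, which makes the last term of (5) of order $\sqrt n$. The larger weights are chosen for part (c).

### 4.2 Tightness of the Trade-Off

Let $d=1$. By a *linear Gaussian problem* we mean
$$F(x,w)=x-\mu(x-\theta)+w,\qquad w\sim\mathcal N(0,1),\quad\mu\in(0,1),\quad\theta\in\mathbb R.$$
For this problem, $B(r)=\check B(r)=\mu^2r^2/2=r^2/(2v)$.

**Theorem 3.** *Let $q\in[0,1)$. Suppose that a single-pass algorithm satisfies*
$$\liminf_{r\to0}\frac{\mathcal E(r)}{B(r)}\ge1-q$$
*on every linear Gaussian problem. Then, for every $\varepsilon>0$, there are a scalar problem and a radius $r$ with $0<B(r)<\infty$ such that*
$$\mathcal E(r)\le(q+\varepsilon)B(r).$$
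*This problem satisfies Assumptions 1–3, its mean operator is a $C^\infty$ contraction, and the batch estimator has exponent at least $B(r)$ on it. If the algorithm evaluates each sample at most once, the noise can be taken additive and standard normal.*

See Appendix A.4 for the proof.

The idea is as follows. Suppose that slightly fewer than $(1-q)n$ initial samples point to the fixed point $0$, and that the rest point to $\theta$. The assumption on linear problems forces the output to move toward $\theta$. During the first phase the algorithm does not know $\theta$, and it cannot watch every distance from $0$. We change the problem at a distance that it rarely watched, in a way that makes its output very implausible. The batch estimator detects the change with all $n$ samples, but the algorithm has only about $qn$ left.

**Corollary 1.** *Consider all scalar contractions satisfying Assumptions 2 and 3. The largest $\kappa$ for which some single-pass algorithm has $\mathcal E(r)\ge\kappa B(r)$, on all these problems and for all $r>0$, is $\kappa=1/2$.*

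Indeed, Theorem 1 with $q=1/2$ and $V(x)=x^2$ attains $1/2$. If some $\kappa\in(1/2,1]$ were attained, Theorem 3 with $q=1-\kappa$ would give a contradiction.

### 4.3 Linear versus Non-Linear Operators

1. **Linear operator and additive noise.** Here $\ell$ is affine in $x$, so $I$ is convex and $\check B=B$. Theorem 1 gives $\mathcal E\ge(1-q)B$ at every radius, so $q=0$ gives the best bound.
2. **Smooth operator and small radius.** The fraction $1-q$ of the Gaussian exponent is kept as $r\to0$.
3. **General operator or state-dependent noise.** Now $I$ need not be convex, and a short excursion to a distant point can move the average cheaply. Moving the clipped average requires a fraction $q$ of the queries to be displaced, which gives $qB$.

Cases 1 and 3, together with Theorem 3, establish the exact trade-off (3).

**Remark.** Theorem 1(c) does not conflict with Theorem 3. A central limit theorem concerns radii of order $n^{-1/2}$, whereas $\mathcal E(r)$ sends $n\to\infty$ first. Optimal asymptotic variance is therefore compatible with the worst-case fraction $1/2$, while an optimal exponent at small fixed radii is compatible with no positive fraction.

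## 5 Application to Contractive Operators

Suppose that $\bar F$ is a contraction in some norm, and that Assumptions 2(i) and 3 hold. Choose $\|\cdot\|_c$ as in the remark after Assumption 2, and use (1) as the base algorithm.

### 5.1 Arbitrary Dimension

We use [6, Theorem 2.4]. Under these conditions and for $h$ large enough, it gives a constant $C'$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$|u_i-x^*|^2\le C'\alpha_i\big(1+\log(1/\delta)+\log(i+1)\big)\qquad\text{for all }i.$$
Hence the hypothesis of Theorem 1(c) holds for every $a<\xi/2$, and we obtain the following.

**Corollary 2.** *For contractive SA with $h$ large enough, safeguarded averaging satisfies $\mathcal E(r)\ge qB(r)$ for all $r>0$, and $\hat x_n=\bar u_n+O(1/n)$ almost surely. No differentiability is required.*

### 5.2 One Dimension

The residuals of (1) cancel against test fields that are gradients. On the real line every field is a gradient, so corrections are unnecessary.

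**Theorem 4.** *Let $d=1$, let Assumptions 2 and 3 hold, and let $x_k=u_k$ be the iterates (1) from a fixed starting point. Then (6) holds. Consequently, the output in step 3 satisfies parts (a) and (b) of Theorem 1.*

See Appendix A.5 for the proof.

For $q=1/2$, this estimator is optimal in the sense of Corollary 1. For $q=0$, it is the ordinary Polyak average, which therefore meets the hypothesis of Theorem 3 with $q=0$. Its worst-case fraction is thus zero, even over smooth contractions with additive Gaussian noise.

## 6 Application to Reinforcement Learning

### 6.1 $Q$-Learning and TD-Learning

Consider a finite Markov decision process with transition kernel $P$, rewards $\mathcal R(s,a)\in[0,R_{\max}]$ and discount factor $\gamma\in(0,1)$. A sample is $w=(s,a,s')$, where $(s,a)$ has a law $\rho$ with full support and $s'\sim P(\cdot\mid s,a)$. Let $\Pi$ be the projection onto the box $X=[-1,1+R_{\max}/(1-\gamma)]^d$, where $d$ is the number of state-action pairs. With $e_{s,a}$ a coordinate vector, define
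$$T(Q,w)=\mathcal R(s,a)+\gamma\max_{a'}Q(s',a')-Q(s,a),\qquad F(Q,w)=\Pi Q+T(\Pi Q,w)\,e_{s,a}.$$
Started in $X$, recursion (1) stays there and is asynchronous $Q$-learning. Tabular TD(0) is the case of a single action. Once every pair has been sampled, the batch estimator is the optimal $Q$-function of the empirical model.

**Theorem 5.** *For this problem, $I=\infty$ outside $X$, and for $Q\in X$,*
$$I(Q)=-\log\sum_{s,a}\rho(s,a)\,\inf_{t\in\mathbb R}\sum_{s'}P(s'\mid s,a)\,e^{-tT(Q,(s,a,s'))}.$$
*The batch estimator has exponent at least $B(r)$. Safeguarded averaging of $Q$-learning, with the Euclidean norm and $h$ large enough, has exponent at least $qB(r)$ for every $r>0$. Almost surely it differs from averaged $Q$-learning by $O(1/n)$.*

*If the optimal action is unique in every state, then Theorem 1(b) applies whenever $v>0$. Here $v$ is the largest diagonal entry of*
$$(\mathrm{Id}-\gamma P^*)^{-1}\operatorname{diag}\Big(\frac{\operatorname{Var}(T(Q^*,w)\mid s,a)}{\rho(s,a)}\Big)(\mathrm{Id}-\gamma P^*)^{-\top},$$
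*and $P^*$ is the state-action transition matrix of the optimal policy.*

See Appendix A.6 for the proof. The guarantee $qB(r)$ allows ties between optimal actions, which are excluded in [13].

### 6.2 Off-Policy TD-Learning

With linear function approximation on a finite model, the update direction of off-policy multi-step TD-learning is $M(w)x+f(w)$, with $M$ and $f$ bounded. Let $\bar M$ and $\bar f$ be their means. Let $\Pi$ now be the projection onto the Euclidean ball of radius $R$, and set
$$F(x,w)=\Pi x+M(w)\Pi x+f(w).$$

**Theorem 6.** *Suppose that $\bar M$ has no eigenvalue in $[0,\infty)$, and that*
$$R>\sup_{t\ge0}\big|(t\,\mathrm{Id}-\bar M)^{-1}\bar f\big|.$$
*Then, with the Euclidean norm, Theorem 1(a) holds with $x^*=-\bar M^{-1}\bar f$. Theorem 1(b) holds with $A=-\bar M$ whenever $v>0$.*

See Appendix A.7 for the proof. The spectral condition includes the Hurwitz case treated in [13]. It also allows non-real eigenvalues with positive real part, for which TD-learning is unstable. Unlike [13], we need a known radius $R$, and $B$ refers to the projected problem.

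## 7 Conclusion

One pass over the data can reproduce the asymptotic variance of the batch estimator, but not its tail on every problem. The loss is described exactly by (3), and a black-box safeguard for Polyak averaging attains every point of this trade-off.

The results have several limits. The sharp statements concern exponents at a fixed radius, in the sup norm, under i.i.d. noise that is uniformly subgaussian. The hard problems in Theorem 3 depend on the algorithm and have contraction factors close to one, and we do not determine the trade-off for a fixed factor. In dimension $d\ge2$ the safeguard is statistically optimal but costly: a direct implementation uses $O(k)$ kernel evaluations at step $k$, and each correction solves an approximate Brouwer problem.

## Appendix A: Proofs of Main Results

We write $\zeta_{k+1}=\zeta(x_k,w_{k+1})$. A sequence of events *has exponent at least $a$* if the limit inferior of $-\frac1n\log$ of their probabilities is at least $a$. A finite union of such sequences again has exponent at least $a$.

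### A.1 Proof of Proposition 1

Let $L$ be a common Lipschitz constant of the maps $D(\cdot,w)$. For $z\in G$, choose $\lambda$ and $\epsilon>0$ with $\ell(z,\lambda)-L\epsilon|\lambda|\ge a$. If the empirical operator has a fixed point within $\epsilon$ of $z$, then
$$\sum_{i\le n}\langle\lambda,D(z,w_i)\rangle\le nL\epsilon|\lambda|.$$
By Chernoff's bound, this has probability at most $e^{-na}$. Finitely many of these neighborhoods cover $G$. ∎

### A.2 Proof of Theorem 1

We use Theorem 2, which is proved independently in A.3.

**Part (a).** Fix $r>0$.

*Displacing a fraction of the queries.* For $p\in(0,1]$, let $G_n(p)$ be the event that at least $pn$ queries satisfy $\|x_k-x^*\|_\infty\ge r-1/\log(n+2)$. Take $0<a<B(r)$. By Lemma 1, the set $\{I\le a\}$ is compact, so it lies within sup distance $r'<r$ of $x^*$. The function
$$g(x)=a\min\Big\{1,\ \frac{2(\|x-x^*\|_\infty-r')_+}{r-r'}\Big\}$$
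is continuous and satisfies $0\le g\le I$. For large $n$, the event $G_n(p)$ implies $\frac1n\sum_{k<n}g(x_k)\ge pa$. By (6), $G_n(p)$ has exponent at least $pB(r)$.

*Displacing the average.* Fix a coordinate $j$ and let $J(s)=\inf\{\check I(x):x_j-x_j^*=s\}$. By Lemma 1, $\check I$ has compact sublevel sets. Hence $J$ is convex, lower semicontinuous and nonnegative, with $J(0)=0$ and $J(r)\ge\check B(r)$.

For $0<a<\check B(r)$, choose an affine minorant $\varphi$ of $J$ with $\varphi(r)>a$. It is increasing, because $\varphi(0)\le0$. Apply (6) to $g(x)=\varphi(x_j-x_j^*)\le I(x)$. This shows that $\{y_{n,j}\ge x_j^*+r\}$ has exponent at least $\check B(r)$. Negative deviations are treated in the same way, which proves (a) for $q=0$.

*Combining the two.* Let $q>0$ and suppose that $\hat x_{n,j}\ge x_j^*+r$. The upper end of the clipping interval is then at least $x_j^*+r$, so $G_n(q)$ occurs. This gives the exponent $qB(r)$.

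In addition, either $y_{n,j}\ge x_j^*+r$ or $m^-_{n,j}\ge x_j^*+r$. In the second case at least $n-\lceil qn\rceil+1\ge(1-q)n$ queries are displaced, so $G_n(1-q)$ occurs. This gives the exponent $\min\{\check B(r),(1-q)B(r)\}$. A union bound over coordinates and signs proves (a).

**Part (b).** Write $x=x^*+z$, and choose $j$ with $|z_j|=\|z\|_\infty$. Take $\lambda=-(z_j/v)A^{-\top}e_j$. As $z\to0$,
$$\langle\lambda,\bar D(x)\rangle=z_j^2/v+o(|z|^2).$$
By Assumption 3 and Taylor's formula, and then by mean-square continuity,
$$\log\mathbb E\,e^{-\langle\lambda,\zeta(x,w)\rangle}\le\tfrac12\mathbb E\langle\lambda,\zeta(x,w)\rangle^2+O(|\lambda|^3)\le\frac{z_j^2}{2v}+o(|z|^2).$$
So for each $\epsilon\in(0,1)$ there is $r_0>0$ such that $I(x)\ge(1-\epsilon)\|z\|_\infty^2/(2v)$ whenever $\|z\|_\infty\le r_0$. By Lemma 1 and uniqueness of the fixed point, there is $a_0>0$ such that $I(x)\ge a_0\|z\|_\infty$ whenever $\|z\|_\infty\ge r_0$.

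For $r\le a_0v$, the convex function
$$x\mapsto\frac{1-\epsilon}{v}\Big(r\|x-x^*\|_\infty-\frac{r^2}2\Big)$$
lies below $I$ in both regions. Therefore $B(r)\ge\check B(r)\ge(1-\epsilon)r^2/(2v)$, and (b) follows from (a).

**Part (c).** The decision to accept is made before the next sample is drawn. The samples passed to the base algorithm are therefore i.i.d.; if there are only finitely many, we extend them by independent samples. So $(u_i)$ has the same law as when the base algorithm runs alone. Almost surely, it is bounded and
$$\sum_{i<n}|\bar D(u_i)|=O(n^{1-a}).$$

Since $\delta$ is arbitrary in (4), we have $\|S_k\|_{\mathcal H}^2=O(k\eta_k)$ almost surely. Hence $\sup_x|S_k(x)|/\eta_k=O(\log k)$, and the pending proposal $u$ at time $k$ satisfies $|\Delta_k(u)|=O(\log k)$.

Let $\mathcal A_n$ be the set of acceptance times before $n$. By Lemma 4, a correction raises $\Phi$ by at most $1/2$, and
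$$\Phi_n\le\frac n2+2\sum_{k\in\mathcal A_n}\langle\Delta_k(x_k),\bar D(x_k)\rangle+2\sum_{k\in\mathcal A_n}\langle\Delta_k(x_k),\zeta_{k+1}\rangle.$$
The first sum is $O(n^{1-a}\log n)$. The second is a martingale transform whose $k$-th conditional variance is almost surely $O(\log^2k)$. As $\sum_k k^{-2}\log^2k<\infty$, it is $o(n)$ by the strong law for martingales.

Thus $\Phi_k+2|\Delta_k(u)|^2\le k/2+o(k)$, and every proposal is accepted from some time on. The sequences $(x_k)$ and $(u_i)$ differ by finitely many insertions, so $y_n=\bar u_n+O(1/n)$.

Finally, let $q>0$. All queries with $qn/2\le k<n$ are within $O(n^{-a})$ of $x^*$. Hence $m^\pm_{n,j}=x_j^*+O(n^{-a})$, and also $y_{n,j}=x_j^*+O(n^{-a})$. Since $n^{-a}\log n\to0$, the clipping is eventually inactive.  ∎

### A.3 Proof of Theorem 2

Lemma 4 gives $\Phi_n\le n$. Assumption 2(ii) and convexity of the square give
$$V(x_k+D_{k+1})\le\gamma_cV(x_k)+\frac{(b+\|\zeta_{k+1}\|_c)^2}{1-\gamma_c}.\tag{7}$$
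So, on every sample path,
$$\frac{\|S_n\|_{\mathcal H}^2}{\eta_n}+(1-\gamma_c)\sum_{k<n}V(x_k)\le n+\sum_{k<n}\frac{(b+\|\zeta_{k+1}\|_c)^2}{1-\gamma_c}.$$
We have $V(x)\ge|x|^2$, because $V(x)-|x|^2$ is convex, even and zero at the origin. On the event of Lemma 3, the noise bound (10) and equivalence of norms now give (4). On the same event, (5) follows from (9), (4) and
$$\sum_{k<n}\langle\lambda(x_k),D_{k+1}\rangle=\langle\lambda,S_n\rangle_{\mathcal H}\le\|\lambda\|_{\mathcal H}\|S_n\|_{\mathcal H}.$$

To prove (6), fix $0<t'<t$ and choose $\epsilon>0$ with $\epsilon(1+C(1+t'))<t-t'$. The reproducing kernel space of the Gaussian kernel is uniformly dense in the continuous functions that vanish at infinity [19]. Lemma 2 therefore gives $\lambda\in\mathcal H$ such that
$$g(x)\le\ell(x,\lambda(x))+\epsilon(1+|x|^2)\qquad\text{for all }x.$$
Take $\delta=2e^{-nt'}$, with $n$ large. With probability at least $1-\delta$,
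$$\frac1n\sum_{k<n}g(x_k)\le t'+\|\lambda\|_{\mathcal H}\sqrt{C(1+t')\eta_n/n}+\epsilon\big(1+C(1+t')\big).$$
Since $\eta_n/n\to0$, the right side is eventually less than $t$. Letting $t'\uparrow t$ proves (6). ∎

### A.4 Proof of Theorem 3

**Step 1: Parameters.** Choose $0<s<s_1<1-q$ and $\beta\in(0,1)$ with $s<s_1\beta^2$. Let $\Lambda\ge2$ and $\tau\in(0,1)$, and set
$$\mu=\frac1{2\Lambda^3},\qquad L=\Lambda+2\Lambda^3,\qquad \kappa=\frac1{\Lambda(1-\beta)},\qquad \Gamma=\frac{(1-s+\tau)(1+\kappa)^2}{1-\tau}+\kappa^2.$$
Taking first $s$ close to $1-q$, and then $\Lambda$ large and $\tau$ small, we can ensure that
$$\Gamma\le(q+\varepsilon)(1-e^{-\Lambda}).$$

Write the linear Gaussian problem with slope $\mu$ and fixed point $\theta$ as $D(x,z)=-\mu x+z$, where $z\sim\mathcal N(\mu\theta,1)$. Let $\mathbb P_\theta$ be the joint law of these samples and of the algorithm's internal randomness.

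For each $\theta$, the hypothesis gives $\mathcal E(r)\ge s_1\mu^2r^2/2$ for all sufficiently small $r$. Hence there is one $r_0>0$ such that this inequality holds on $(0,r_0]$ for uncountably many $\theta$. These values have an accumulation point, which we take as the origin.

Choose such values $\theta_j\ne0$ tending to $0$, and define
$$r_j=(1-\beta)|\theta_j|,\qquad p_j=\frac{\Lambda^2\mu^2r_j^2}{2},\qquad W_j=\{x:r_j/2\le|x|\le Lr_j\}.$$
After passing to a subsequence, $|\theta_j|\le r_0$ and $p_j\le\tau$ for all $j$, and the windows $W_j$ are disjoint.

**Step 2: The output must move.** Let $m=\lfloor sn\rfloor$. Under $\mathbb Q_j$, let $z_1,\dots,z_m$ be independent $\mathcal N(0,1)$ variables, and let the remaining samples be independent $\mathcal N(\mu\theta_j,1)$ variables. Put $U=\{|\hat x_n-\theta_j|\ge\beta|\theta_j|\}$ and $a=\mu^2\theta_j^2/2$. By Step 1,
$$\mathbb P_{\theta_j}(U)\le e^{-ns_1\beta^2a+o(n)}.$$
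Under $\mathbb Q_j$, the log-likelihood ratio $Y=\log(d\mathbb Q_j/d\mathbb P_{\theta_j})$ has mean $ma$ and variance $2ma$. For any $s_2\in(s,s_1\beta^2)$,
$$\mathbb Q_j(U)\le\mathbb Q_j(Y>ns_2a)+e^{ns_2a}\,\mathbb P_{\theta_j}(U)\longrightarrow0.$$
Consequently, for each $j$,
$$\mathbb Q_j(|\hat x_n|\ge r_j)\longrightarrow1.\tag{8}$$

**Step 3: Some window is rarely watched.** Let $N_j$ be the number of samples among the first $m$ that are evaluated somewhere in $W_j$. The algorithm cannot revisit a sample, so the joint law of the $N_j$ is the same under all the measures $\mathbb Q_i$. Also $\sum_jN_j\le C_0n$.

Hence, for each $n$, some $j\le\lceil C_0/\tau\rceil$ has $\mathbb EN_j\le\tau n$. One index works for infinitely many $n$. Fix this index, restrict to those $n$, and drop the subscript $j$.

**Step 4: The hard problem.** Choose an odd $C^\infty$ function $\chi$ with the following properties:

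- it vanishes on $[0,1/2]\cup[L,\infty)$ and equals $1$ on $[1,\Lambda]$;
- it satisfies $0\le\chi\le1$ on $[0,\infty)$;
- it satisfies $-\Lambda^{-3}\le\chi'\le4$ everywhere.

A sample is now $w=(z,\omega)$, where $z\sim\mathcal N(0,1)$ and $\omega\sim\mathrm{Bernoulli}(p)$ are independent. Define
$$D(x,w)=-\mu x+z-\omega\,\frac{\Lambda}{\mu r}\,\chi(x/r).$$
Then
$$\bar F'(x)=1-\mu-\tfrac12\Lambda^3\mu\,\chi'(x/r)\in[-\mu,\ 1-\mu/2].$$
So $\bar F$ is a smooth contraction with fixed point $0$. The noise is the sum of a Gaussian and an independent, uniformly bounded variable, so Assumptions 1–3 hold with $V(x)=x^2$.

For $x\ge r$,
$$I(x)\ge\ell(x,-\mu x)=\frac{\mu^2x^2}{2}-\log\Big(1-p+p\,e^{-\Lambda(x/r)\chi(x/r)}\Big).$$
Both contributions on the right are nonnegative. The second is at least $p(1-e^{-\Lambda})$ on $[r,\Lambda r]$, and the first is at least $p$ for $x\ge\Lambda r$. By symmetry,
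$$p(1-e^{-\Lambda})\le B(r)\le I(Lr)=\mu^2L^2r^2/2.$$

A batch fixed point with $|x|>Lr$ requires $|\frac1n\sum_iz_i|>\mu Lr$, which has exponent at least $B(r)$. Proposition 1 covers $r\le|x|\le Lr$. Thus the batch estimator has exponent at least $B(r)$.

**Step 5: The cost of hiding the change.** Let $\mathbb P$ be the law under the hard problem. Given the internal randomness and $z_1,\dots,z_n$, run the algorithm on the linear residuals $-\mu x+z_i$. Let $\mathcal T$ be the set of samples that this run evaluates in $W$. Then $|\mathcal T|\le N+n-m$.

Extend $\mathbb Q$ by setting $\omega_i=0$ for $i\in\mathcal T$ and drawing the other $\omega_i$ independently from $\mathrm{Bernoulli}(p)$. By induction on the evaluations, the run on the hard problem coincides $\mathbb Q$-almost surely with the linear run. So (8) still holds.

Since $\mu^2\theta^2/2=p\kappa^2$ and $\log\frac1{1-p}\le\frac p{1-\tau}$,
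$$\mathrm{KL}(\mathbb Q\|\mathbb P)=(n-m)\frac{\mu^2\theta^2}2+\mathbb E_{\mathbb Q}|\mathcal T|\,\log\frac1{1-p}\le np\,\Gamma+O(1).$$
For any event $G$, the data-processing inequality gives
$$\mathbb Q(G)\log\frac1{\mathbb P(G)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.$$
Apply this to $G=\{|\hat x_n|\ge r\}$ along our subsequence, and use (8). We obtain
$$\mathcal E(r)\le p\,\Gamma\le(q+\varepsilon)B(r).$$

**Step 6: One evaluation per sample.** In this case we use instead
$$D(x,z)=-\mu x-\Lambda\mu r\,\chi(x/r)+z,\qquad z\sim\mathcal N(0,1).$$
Again $\bar F'\in[-\mu,1-\mu/2]$. Now $I=\bar D^2/2$, so $p\le B(r)\le\mu^2L^2r^2/2$. The claim about the batch estimator follows as in Step 4.

Compare the law of the observed values under this problem with their law in the linear run under $\mathbb Q$. Given the past, each observation is Gaussian with unit variance under both laws. For the first $m$ samples, the means agree outside $W$ and differ by at most $\Lambda\mu r$ inside $W$. For later samples, they differ by at most
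$$\Lambda\mu r+\mu|\theta|=\Lambda\mu r(1+\kappa).$$
By the chain rule, the relative entropy is at most
$$p\,\mathbb EN+(n-m)\,p\,(1+\kappa)^2\le np\,\Gamma+O(1).$$
We conclude as in Step 5. ∎

### A.5 Proof of Theorem 4

After rescaling $b$, we may take $\|\cdot\|_c=|\cdot|$. Put $Z_k=(b+|\zeta_{k+1}|)^2/(1-\gamma_c)$. Convexity and (7) give
$$x_{k+1}^2\le x_k^2-\alpha_k(1-\gamma_c)x_k^2+\alpha_kZ_k.$$
Dividing by $\alpha_k$ and summing,
$$(1-\gamma_c)\sum_{k<n}x_k^2\le\frac{x_0^2}{\alpha_0}+\sum_{1\le k<n}\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)x_k^2+\sum_{k<n}Z_k.$$
The coefficient in parentheses is at most $(1-\gamma_c)/2$ for all but finitely many $k$. For the exceptional $k$, use $x_k^2\le x_0^2+\sum_{i<n}Z_i$.

Fix $0<t'<t$, and work on the event of Lemma 3 with $\delta=2e^{-nt'}$. By (10) and the linear growth of $\bar D$,
$$\sum_{k<n}\big(x_k^2+D_{k+1}^2\big)\le C_1n,$$
where $C_1$ depends neither on $n$ nor on the test field.

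Choose $\epsilon>0$ with $\epsilon(1+C_1)<t-t'$. By Lemma 2, there is a smooth, compactly supported $\lambda$ with $g(x)\le\ell(x,\lambda(x))+\epsilon(1+x^2)$. Let $\Psi$ be an antiderivative of $\lambda$; it is bounded. Since $\lambda$ is bounded and Lipschitz,
$$\lambda(x_k)D_{k+1}\le\frac{\Psi(x_{k+1})-\Psi(x_k)}{\alpha_k}+C_\lambda\min\big\{\alpha_kD_{k+1}^2,\ |D_{k+1}|\big\}.$$
Sum the first term by parts. Split the sum of the second at $k_1=\lceil\sqrt n\rceil$, and use Cauchy–Schwarz for $k<k_1$. This gives
$$\sum_{k<n}\lambda(x_k)D_{k+1}\le\frac{2\sup|\Psi|}{\alpha_{n-1}}+C_\lambda\Big(\sqrt{k_1C_1n}+\alpha_{k_1}C_1n\Big)=o(n).$$
By (9), $\frac1n\sum_{k<n}g(x_k)\le t'+\epsilon(1+C_1)+o(1)$, which is less than $t$ for large $n$. Letting $t'\uparrow t$ proves (6). The proofs of parts (a) and (b) in A.2 now apply unchanged. ∎

### A.6 Proof of Theorem 5

The map $F$ takes values in $X$ and is Lipschitz in $Q$, uniformly in $w$. Its mean is a sup-norm contraction with factor $1-(1-\gamma)\min\rho$ and fixed point $Q^*$. Hence Assumptions 1–3 hold with the Euclidean norm and $\gamma_c=0$.

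If $Q\notin X$, separation gives a vector $\lambda$ with $\langle\lambda,D(Q,w)\rangle\ge1$ for all $w$. Then $\ell(Q,t\lambda)\ge t$ for all $t>0$, so $I(Q)=\infty$. If $Q\in X$, then
$$\mathbb E\,e^{-\langle\lambda,D(Q,w)\rangle}=\sum_{s,a}\rho(s,a)\sum_{s'}P(s'\mid s,a)\,e^{-\lambda_{s,a}T(Q,(s,a,s'))}.$$
Minimizing each coordinate of $\lambda$ separately gives the stated formula.

All batch fixed points lie in $X$, so Proposition 1 gives the batch exponent. The claims about the safeguard follow from Theorem 1(a), Theorem 1(c) and the bound from [6] quoted in Section 5.1.

The point $Q^*$ is interior to $X$. If optimal actions are unique, then $\bar D$ is affine near $Q^*$, with $A=\operatorname{diag}(\rho)(\mathrm{Id}-\gamma P^*)$. Each residual has at most one nonzero coordinate, and $\mathbb E[T(Q^*,w)\mid s,a]=0$. So $\Sigma$ is diagonal, with entries $\rho(s,a)\operatorname{Var}(T(Q^*,w)\mid s,a)$. This gives the formula for $v$. ∎

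### A.7 Proof of Theorem 6

The map $F$ is bounded and Lipschitz, so among Assumptions 1–3 only uniqueness of the fixed point needs checking.

Inside the ball, the only fixed point is $x^*=-\bar M^{-1}\bar f$, which is interior by the choice of $R$. A fixed point outside the ball has the form $(1+t)z$, with $t>0$ and $|z|=R$. It satisfies $tz=\bar Mz+\bar f$, so
$$|z|=\big|(t\,\mathrm{Id}-\bar M)^{-1}\bar f\big|<R,$$
a contradiction. Finally, $\bar D(x)=\bar M(x-x^*)$ near $x^*$, and Theorem 1 applies. ∎

## Appendix B: Technical Lemmas

Lemmas 1–3 use Assumptions 2(i)–(ii) and 3. Lemma 4 uses Assumption 1.

**Lemma 1.** *The function $\ell$ is finite, jointly continuous and concave in $\lambda$. It satisfies $\ell(x,0)=0$ and*
$$\ell(x,\lambda)\ge\langle\lambda,\bar D(x)\rangle-\sigma^2|\lambda|^2/2.$$
*The function $I$ is lower semicontinuous and vanishes at fixed points. For some $a_1,a_2>0$,*
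$$I(x)\ge\frac{|\bar D(x)|^2}{2\sigma^2}\ge a_1|x|^2-a_2.$$

*Proof.* Suppose that $(x_i,\lambda_i)\to(x,\lambda)$. The variables $e^{-\langle\lambda_i,D(x_i,w)\rangle}$ converge in probability and are bounded in $L^2$, so their means converge. This proves continuity. Concavity follows from Hölder's inequality, and the lower bound on $\ell$ is Assumption 3.

As a supremum of continuous functions, $I$ is lower semicontinuous. Jensen's inequality gives $\ell(x,\lambda)\le\langle\lambda,\bar D(x)\rangle$, so $I$ vanishes at fixed points. For the last display, take $\lambda=\bar D(x)/\sigma^2$ and use $\|\bar D(x)\|_c\ge(1-\gamma_c)\|x\|_c-b$. ∎

**Lemma 2.** *Let $g\le I$ be continuous with $|g(x)|=O(1+|x|)$, and let $\epsilon>0$. There are a continuous, compactly supported field $\lambda_0$ and a number $\epsilon'>0$ such that every field $\lambda$ with $\sup|\lambda-\lambda_0|\le\epsilon'$ satisfies*
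$$\ell(x,\lambda(x))\ge g(x)-\epsilon(1+|x|^2)\qquad\text{for all }x.$$

*Proof.* Choose $R$ such that $|g(x)|\le\epsilon|x|^2/2$ for $|x|\ge R$. For each $z$ with $|z|\le R+1$, choose $\lambda_z$ with $\ell(z,\lambda_z)>g(z)-\epsilon/2$. By continuity, $\ell(\cdot,\lambda_z)>g-\epsilon/2$ on a neighborhood of $z$.

Take a finite subcover of the ball of radius $R+1$, with centers $z_i$, and a subordinate partition of unity $(\varphi_i)$. Set
$$\psi(x)=\min\{1,(R+1-|x|)_+\},\qquad \lambda_0=\psi\sum_i\varphi_i\lambda_{z_i}.$$
Concavity and $\ell(x,0)=0$ give
$$\ell(x,\lambda_0(x))\ge\psi(x)\big(g(x)-\epsilon/2\big)\ge g(x)-\tfrac\epsilon2(1+|x|^2).$$
For small $\epsilon'$, replacing $\lambda_0$ by $\lambda$ loses at most $\epsilon/2$ on the ball of radius $R+1$, by uniform continuity. Outside this ball $\lambda_0=0$, and by Lemma 1 the loss is at most $\epsilon'|\bar D(x)|+\sigma^2\epsilon'^2/2$. Since $\bar D$ grows at most linearly, this is at most $\frac\epsilon2(1+|x|^2)$ for small $\epsilon'$. ∎

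**Lemma 3.** *Suppose that each $x_k$ is chosen before $w_{k+1}$ is drawn, and let $\lambda$ be a measurable field. With probability at least $1-\delta$, for all $n$,*
$$\sum_{k<n}\ell(x_k,\lambda(x_k))\le\log\frac2\delta+\sum_{k<n}\langle\lambda(x_k),D_{k+1}\rangle,\tag{9}$$
$$\sum_{k<n}|\zeta_{k+1}|^2\le4\sigma^2\Big(dn+\log\frac2\delta\Big).\tag{10}$$

*Proof.* By the definition of $\ell$, the process
$$\exp\Big(\sum_{k<n}\big[\ell(x_k,\lambda(x_k))-\langle\lambda(x_k),D_{k+1}\rangle\big]\Big)$$
is a martingale with mean one.

Let $Z$ be an independent standard Gaussian vector. For every $x$,
$$\mathbb E\,e^{|\zeta(x,w)|^2/(4\sigma^2)}=\mathbb E\,e^{\langle Z,\zeta(x,w)\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{|Z|^2/4}=2^{d/2}.$$
So $\exp\big(\sum_{k<n}|\zeta_{k+1}|^2/(4\sigma^2)-dn\big)$ is a supermartingale. By Ville's inequality, each of the two processes ever exceeds $2/\delta$ with probability at most $\delta/2$. ∎

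**Lemma 4.** *A correction point always exists and can be chosen measurably. On every sample path of the safeguard,*
$$\Phi_{k+1}-\Phi_k\le2\langle\Delta_k(x_k),D_{k+1}\rangle-\tfrac12|D_{k+1}|^2\le2|\Delta_k(x_k)|^2,$$
*and $\Phi_k\le k$ for all $k$.*

*Proof.* A differentiable convex function is continuously differentiable, so $\Delta_k$ is continuous. By homogeneity, $\langle\nabla V(x),x\rangle=2V(x)$. Hence
$$\langle\Delta_k(x),x\rangle\le\|S_k\|_{\mathcal H}\,|x|/\eta_k-V(x),$$
which is negative on a large sphere. By Brouwer's theorem, a continuous field that points inward on a sphere has a zero inside it. We may therefore take the first point, in a fixed enumeration of the rational vectors, at which $|\Delta_k|\le1/2$.

The reproducing property and Assumption 1 give
$$\|S_{k+1}\|_{\mathcal H}^2=\|S_k\|_{\mathcal H}^2+2\langle S_k(x_k),D_{k+1}\rangle+|D_{k+1}|^2,$$
$$V(x_k)-V(x_k+D_{k+1})\le-\langle\nabla V(x_k),D_{k+1}\rangle-|D_{k+1}|^2.$$
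Since $\eta_{k+1}\ge\eta_k\ge2$, these imply the first inequality of the lemma. The second follows by completing the square.

Finally, $\Phi_0=0$. An acceptance gives $\Phi_{k+1}\le k+1$ by the acceptance rule, and a correction gives $\Phi_{k+1}\le\Phi_k+1/2$. Induction completes the proof. ∎
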